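\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem-non}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Dv}{\mathsf{D}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Regret Exponent for CDF Objectives\\ in Three or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

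\begin{document}
\maketitle

\begin{abstract}
We consider regret minimization over $[0,1]^d$ with rewards
\[
g(x)\cdot\mathbb{P}_{X\sim\cD}(X\le x),
\]
for a known Lipschitz payoff $g$ and an unknown distribution $\cD$, when each round reveals only the bit $\I(X_t\le x_t)$. For $d\ge3$, the minimax regret was known to lie between $T^{2/3}$ and $T^{3/4}$, up to logarithmic factors. We determine its exponent in every such dimension. The regret is $T^{\alpha_d+o(1)}$ with
\[
\alpha_d=\frac{3\kappa_d-1}{4\kappa_d-1},
\]
where $\kappa_3=2$ and $\kappa_4,\kappa_5,\kappa_6,\ldots$ are the Lucas numbers $4,7,11,\ldots$. The first exponents are $5/7$, $11/15$ and $20/27$. The lower bound holds for i.i.d.\ samples, and the upper bound holds even against an oblivious adversary.
\end{abstract}

\section{Introduction}

This paper concerns online optimization of rewards that depend on an unknown cumulative distribution function (CDF). In each of $T$ rounds a learner chooses $x_t\in[0,1]^d$, a hidden sample $X_t$ is drawn from a distribution $\cD$, and the learner is told whether $X_t\le x_t$ in every coordinate. If so, it earns $g(x_t)$, where $g$ is a known Lipschitz function. It competes with the best fixed point. The model, formulated by Castiglioni, Lunghi and Marchesi \cite{CLMa,CLMb}, describes an intermediary who posts prices to $d$ agents with correlated values and learns only whether all of them accepted.

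For $d=1$ this is dynamic pricing, where the optimal regret is $\widetilde\Theta(T^{2/3})$ \cite{KL}. In any fixed dimension, a CDF can be estimated to accuracy $\epsilon$ on a fine grid from $\widetilde\cO(\epsilon^{-3})$ bits, so explore-then-commit has regret $\widetilde\cO(T^{3/4})$ \cite{CLMa}. For $d=2$ this was improved to $\widetilde\cO(T^{7/10})$ \cite{CLMb}, and then to $\widetilde\cO(T^{2/3})$ for the affine payoff of bilateral trade \cite{CLMc,BDFL}.

These results leave room for both extremes in higher dimension. The authors of \cite{CLMb} ask whether $T^{3/4}$ is already optimal for $d=3$. In \cite{CLMc} they ask whether $T^{2/3}$ might instead be attainable for every $d$, as the sample complexity suggests. Both are instances of one question:
\begin{quote}
What is the optimal regret exponent for CDF objectives, as a function of the dimension?
\end{quote}
We answer it for all $d\ge3$.

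\subsection{Main Contributions}

Let $\kappa_3=2$. For $d\ge4$, let $\kappa_d$ be the $(d-1)$-th Lucas number: $\kappa_4=4$, $\kappa_5=7$, and $\kappa_d=\kappa_{d-1}+\kappa_{d-2}$ afterwards.

\begin{theorem-non}[Informal version of Theorem~\ref{thm:main}]
For every $d\ge3$, the minimax regret is $T^{\alpha_d+o(1)}$, where
\[
\alpha_d=\frac{3\kappa_d-1}{4\kappa_d-1}=\frac34-\frac{1}{16\kappa_d-4}.
\]
\end{theorem-non}

\begin{center}
\begin{tabular}{ccccccc}
\toprule
$d$ & 3 & 4 & 5 & 6 & 7 & 8\\
\midrule
$\kappa_d$ & 2 & 4 & 7 & 11 & 18 & 29\\
$\alpha_d$ & $5/7$ & $11/15$ & $20/27$ & $32/43$ & $53/71$ & $86/115$\\
\bottomrule
\end{tabular}
\end{center}

So neither extreme is correct. Explore-then-commit is suboptimal by a power of $T$ in every fixed dimension. At the same time, from $d=3$ on, each additional coordinate strictly increases the regret exponent, although it leaves the exponent of the sample complexity unchanged. The upper bound applies to profit maximization with fixed prices in markets with $d$ agents (Corollary~\ref{cor:market}), and gives $T^{5/7+o(1)}$ for three agents.

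The result has three limits. The upper bound is information-theoretic, and we give no polynomial-time implementation. The lower bound uses a Lipschitz payoff built for the purpose, so it does not settle the rate for the affine payoff of profit maximization. Finally, the theorem does not cover $d=2$.

\subsection{Challenges and Techniques}

Fix an accuracy $\epsilon$ and let $S$ be the set of nearly optimal points. Measuring the CDF at a point at distance $r$ from $S$ takes about $\epsilon^{-2}$ rounds, each with regret about $\epsilon+r$. Call $\epsilon+r$ the cost of that point. If points of total cost $\rho/\epsilon$ determine the CDF on $S$, one expects regret $\rho\epsilon^{-3}+\epsilon T$. The value $\rho=1$ gives $T^{3/4}$ and $\rho=\epsilon$ gives $T^{2/3}$. We show that the correct value is $\rho=\epsilon^{1/\kappa_d}$.

\paragraph{Certifying Instead of Learning.}
The obstacle identified in \cite{CLMb} is that $S$ may be an arbitrary subset of the grid. Minimax duality replaces learning on $S$ by an easier task. We are given a reference distribution, and only need to certify that the true CDF is close to the reference CDF on $S$. The queries may then depend on the reference.

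\paragraph{Covering by Light Boxes.}
We cut each orthant into boxes at different scales. If a set has reference mass at most $\epsilon$, one measurement of that set controls all its subsets, because the true measure is nonnegative. A box that is narrow in $i$ directions can therefore be checked together with many others, at points close to $S$. The number of checks is governed by a domination problem in the other $d-i$ directions. This problem is easy when $S$ is dense, and when $S$ is sparse there are few boxes to begin with. Optimizing over $i$ produces the Fibonacci recurrence, and the tradeoff between the dense and sparse cases produces the Lucas numbers. Dimension three needs one more argument.

\paragraph{The Boxes That Are Not Covered.}
We treat the remaining boxes as features of a linear model, to be measured inside $S$. This model is misspecified, and in general the error is amplified by the square root of the number of features. Here each point has only a bounded number of active features, and we show that the amplification is then subpolynomial.

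\paragraph{Sharing Negative Mass.}
For the lower bound we need many perturbations of one distribution, each raising the CDF at a single point of $S$. Mass $\epsilon$ can be added anywhere, but it can be removed at only $1/\epsilon$ locations. We build $S$ from antichains, one digit at a time. On an antichain, removing mass at one point can be imitated by adding mass at the others and removing it at a common location. The imitation is exact on $S$, and we control how visible it is at each distance from $S$.

\subsection{Related Works}

\paragraph{CDF Objectives and Bilateral Trade.}
Regret minimization in bilateral trade was introduced in \cite{CCCFL} for the gain from trade. The works closest to ours are \cite{CLMa,CLMb,CLMc,BDFL}. From \cite{CLMa} we take the multiscale decomposition of orthants, which is related to sparse grids \cite{BG}. From \cite{CLMb} we take the idea of measuring CDF differences at slightly suboptimal points of an incomplete grid. Without the CDF structure, Lipschitz bandits have exponent $(d+1)/(d+2)$ \cite{KSU}.

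\paragraph{Information and Minimax Duality.}
Bounding regret by the information gained about the optimal action is due to Russo and Van Roy \cite{RV}. Its use against adversaries goes back to \cite{BDKP}; see also \cite{FRSS}. Br\"ustle, Di Gregorio, Fusco and Leonardi \cite{BDFL} apply it to bilateral trade, using queries that are nearly optimal for a reference distribution. Section~\ref{sec:info} follows this scheme.

\paragraph{Misspecified Linear Models.}
The square-root amplification is attained by optimal design and cannot be avoided for general features \cite{DKWY,LSW}. Our Lemma~\ref{lem:design} concerns sums of functions that are constant on the parts of $k$ partitions. For $k=2$ it is closely related to the existence of sparse graph spanners \cite{ADDJS}. Our proof uses an entropy version of recursive expander decomposition \cite{KVV} and outlier removal in the style of \cite{DV}.

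\section{Preliminaries}

The payoff $g:[0,1]^d\to[-1,1]$ is known and $1$-Lipschitz for the $\ell_1$ norm. In round $t\in[T]$ the learner picks $x_t$, observes $\I(X_t\le x_t)$, and earns $r_t(x_t)$, where $r_t(x)=g(x)\I(X_t\le x)$. Its regret is
\[
R_T=\sup_{x\in[0,1]^d}\E\sum_{t=1}^T\bigl(r_t(x)-r_t(x_t)\bigr).
\]
In the \emph{stochastic} setting the $X_t$ are i.i.d.\ from an arbitrary distribution $\cD$ on $[0,1]^d$. In the \emph{adversarial} setting they form an arbitrary sequence fixed in advance.

For $A\subseteq[d]$, we write $x_A$ for the restriction of $x$ to the coordinates in $A$. We also write $[0,x)=\prod_j[0,x_j)$, and $|a|=\sum_ja_j$ for a vector of nonnegative integers.

\subsection{Fixed-Price Mechanisms in Small Markets}\label{sec:market}

Consider $d$ agents, of whom $m$ are buyers and the rest are sellers. Agent $j$ has value $v_j\in[0,1]$ and is offered the price $p_j\in[0,1]$. Trade requires that all agents accept. Put $(X_j,x_j)=(v_j,p_j)$ for a seller and $(X_j,x_j)=(1-v_j,1-p_j)$ for a buyer. Then trade occurs exactly when $X\le x$, and the profit is $m-\sum_jx_j$. After division by $d$, this is an admissible payoff.

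\subsection{Exponents and Scales}

Let $e_0=e_1=1$ and $e_m=e_{m-1}+e_{m-2}$. We will use the identities
\begin{equation}\label{eq:fib}
e_m=1+\sum_{l=0}^{m-2}e_l\quad(m\ge0),
\qquad\qquad
\kappa_d=e_{d-1}+e_{d-3}\quad(d\ge4).
\end{equation}

Fix $d\ge3$ and write $\kappa=\kappa_d$. Both bounds use an integer $u\ge1$ and a large integer base $b$, with
\[
D=\kappa u,\qquad K=b^D,\qquad\text{so that}\qquad b^u=K^{1/\kappa}.
\]
We write $P\lesssim Q$ if $P\le b^CQ$ for all $b\ge b_0(d,u)$, where \emph{$C$ depends only on $d$}. Since $b^C=K^{C/(\kappa u)}$, such factors vanish from the exponents when we finally let $u$ grow. Constants in $\cO(\cdot)$ may depend on $d$ and $u$, and any such constant is $\lesssim1$.

\section{Main Results and Proof Plan}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $\eta>0$. The following hold for all sufficiently large $T$.
\begin{enumerate}
\item For every payoff $g$ there is a randomized algorithm with $R_T\le T^{\alpha_d+\eta}$, in both the stochastic and the adversarial setting.
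\item There is a payoff $g$ such that every algorithm has $R_T\ge T^{\alpha_d-\eta}$ in the stochastic setting, for some distribution $\cD$.
\end{enumerate}
\end{theorem}

The reduction of Section~\ref{sec:market} gives the following consequence.

\begin{corollary}\label{cor:market}
Profit maximization with fixed prices, $d\ge3$ agents and one-bit feedback admits regret $T^{\alpha_d+o(1)}$, for correlated or adversarial values.
\end{corollary}

\paragraph{Step 1: Certificates.}
Section~\ref{sec:cert} shows that a CDF can be certified to accuracy about $1/K$ on any subset of the grid, by queries of total cost $\lesssim Kb^{-u}$.

\paragraph{Step 2: Information.}
Section~\ref{sec:info} deduces that, under any prior, some action has small regret or is informative about the optimum.

\paragraph{Step 3: Hard Perturbations.}
Section~\ref{sec:lower} constructs about $K^2b^{-u}$ perturbations of one distribution that cannot be told apart at a substantially smaller cost. It is independent of the first two steps. Section~\ref{sec:together} completes both bounds.

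\section{Certifying a CDF on an Incomplete Grid}\label{sec:cert}

Let $\cG_K=\{0,1/K,\ldots,1-1/K\}^d$. Fix a nonempty set $S\subseteq\cG_K$ and a reference probability measure $\mu$ on $[0,1)^d$. For a second probability measure $\mu'$, put
\[
\nu=\mu'-\mu,\qquad\psi(x)=\nu([0,x)).
\]
Let $\cost(x)=1/K+\dist(x,S)$, with distance in $\ell_1$. For finitely supported weights $w\ge0$, let $\|h\|_w^2=\sum_xw(x)h(x)^2$.

\begin{theorem}\label{thm:cert}
There are finitely supported weights $w$ on $[0,1]^d$, depending only on $\mu$ and $S$, such that $\sum_xw(x)\cost(x)\lesssim Kb^{-u}$ and, for every $\mu'$,
\[
\max_{x\in S}|\psi(x)|\lesssim 1/K+\|\psi\|_w .
\]
\end{theorem}

The proof has two ingredients. The first is geometric and occupies the rest of this section.

\begin{proposition}\label{prop:decomp}
There are a finite set $\cT\subseteq[0,1]^d$ of total cost $\lesssim Kb^{-u}$, and $k=\cO(1)$ partitions of $S$ with $\lesssim K^2b^{-u}$ parts each, with the following property. For every $\mu'$ we can write $\psi=f_1+\dots+f_k+\xi$ on $S$, where $f_j$ is constant on the parts of the $j$-th partition, $|f_j|\le1$, and $\|\xi\|_\infty\lesssim1/K+\max_\cT|\psi|$.
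\end{proposition}

The second does not involve CDFs and is proved in Appendix~\ref{app:design}.

\begin{lemma}\label{lem:design}
Fix $k\ge1$ and $\eta>0$, and let $n$ be large enough. Let $\cP_1,\ldots,\cP_k$ be partitions of a set $\Omega$ with $|\Omega|\le n$, each with at most $N$ parts. There are weights $w$ on $\Omega$, of total at most $N(1+\log_2n)$, such that
\[
\|h\|_\infty\le n^\eta\bigl(\|\xi\|_\infty+\|h\|_w\bigr)+1/n
\]
whenever $h=f_1+\dots+f_k+\xi$ with $f_j$ constant on the parts of $\cP_j$ and $|f_j|\le1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Apply Lemma~\ref{lem:design} to the partitions of Proposition~\ref{prop:decomp}, with $n=K^d$ and $\eta=1/(dD)$, so that $n^\eta=b$. The resulting weights have total $\lesssim K^2b^{-u}$ and sit on points of cost $1/K$. Add weight one at each point of $\cT$.
\end{proof}

\subsection{Covering by Light Boxes}

Call a set $B$ \emph{controlled} if $|\nu(B)|\lesssim1/K+\max_\cT|\psi|$ for every $\mu'$. Let $R$ be a half-open box in the coordinates $A$, and let $J=[d]\setminus A$. To \emph{test} the box $R\times[0,y_J)$ means to add to $\cT$ the points $(v,y_J)$, for all vertices $v$ of $R$. A tested box is controlled, by inclusion--exclusion. Moreover,
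\begin{equation}\label{eq:subset}
\text{if $W$ is controlled and $\mu(W)\le1/K$, then every box $B\subseteq W$ is controlled,}
\end{equation}
because $-1/K\le\nu(B)\le\mu'(W)\le1/K+\nu(W)$.

A \emph{$b$-adic interval of level $a$} is an interval $[ib^{-a},(i+1)b^{-a})\subseteq[0,1)$ with $i$ an integer. An \emph{$A$-cell of shape $a_A$} is a product of such intervals, of levels $a_j$ for $j\in A$. It is \emph{light} if the $A$-marginal of $\mu$ gives it mass at most $1/K$, and \emph{heavy} otherwise. There are fewer than $K$ heavy cells of each shape.

\begin{lemma}\label{lem:pool}
Let $t\le\min_{j\in A}a_j$ and $|A|t\le D$. There are $\lesssim K$ disjoint light $A$-cells, called tiles, with all sides at most $b^{-t}$, such that each light cell of shape $a_A$ lies in a tile.
\end{lemma}

\begin{proof}
Pass from the shape $(t,\ldots,t)$ to $a_A$ in at most $dD$ steps, raising one level by one at each step. For each light cell of shape $a_A$, take its first light ancestor in this sequence. Such an ancestor is one of the $b^{|A|t}\le K$ initial cells, or one of the $b$ children of a heavy cell. So there are at most $K+dDbK$ of them.
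\end{proof}

\begin{lemma}\label{lem:dom}
Let $n_1,\ldots,n_m$ and $P$ be powers of $b$, and let $Y\subseteq\prod_j[n_j]$. There is $Y'\subseteq Y$ with $|Y'|\le\prod_{j\ge2}\min\{P,n_j\}$ such that all but at most $(m/P)\prod_jn_j$ elements of $Y$ are coordinatewise at most some element of $Y'$.
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. For $j\ge2$, cut $[n_j]$ into $\min\{P,n_j\}$ equal intervals. A \emph{column} is the product of $[n_1]$ with one interval for each $j\ge2$. From each column $c$ that meets $Y$, put into $Y'$ an element with the largest first coordinate, and call this coordinate $h(c)$.

Let $J_0=\{j\ge2:n_j>P\}$. If $J_0$ is empty, every element is dominated. Otherwise, arrange the columns in diagonals, along which the interval index increases by one in all coordinates of $J_0$ and stays fixed in the others. The first column of a diagonal has index one in some coordinate of $J_0$. So the number of diagonals is at most $m/P$ times the number of columns.

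If $y$ lies in column $c$ and is not dominated, then $h(c')<y_1\le h(c)$ for every later column $c'$ of the diagonal that meets $Y$. Hence, for a given diagonal and a given value of $y_1$, all undominated elements lie in one column. Summing over diagonals and values of $y_1$ gives the bound.
\end{proof}

For $s\in[0,1)$, let $\lfloor s\rfloor_a=b^{-a}\lfloor b^as\rfloor$ and $I_a(s)=[\lfloor s\rfloor_a,\lfloor s\rfloor_{a+1})$. The interval $I_a(s)$ is determined by $\lfloor s\rfloor_{a+1}$, and lies in the $b$-adic interval of level $a$ that contains $s$. If $s$ is a multiple of $1/K$, then $I_0(s),\ldots,I_{D-1}(s)$ partition $[0,s)$.

\subsection{Four or More Dimensions}

The next lemma is where the value of $\kappa_d$ enters the upper bound.

\begin{lemma}\label{lem:shape}
Let $d\ge4$ and $D>a_1\ge\dots\ge a_d\ge0$. Suppose that $s=|a|-(2D-u)$ is positive, and put
\[
t_i=u+\sum_{j\ge i+2}\min\{s,a_j\}.
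\]
Then some $i\in\{2,\ldots,d\}$ satisfies $a_i\ge t_i$, $it_i\le D$ and $\sum_{j>i}a_j\le D-u$.
\end{lemma}

\begin{proof}
By \eqref{eq:fib} and downward induction, if $a_j<t_j$ for all $j>i$, then $t_j\le ue_{d-j}$ for all $j\ge i$.

Suppose that $a_j<t_j$ for all $j\ge2$. Then $a_2<t_2\le s+t_3\le s+ue_{d-3}$, and $\sum_{j\ge3}a_j\le u(e_{d-1}-1)$. Therefore
\[
|a|<D+s+u(e_{d-3}+e_{d-1}-1)=2D-u+s,
\]
a contradiction. So we can take the largest $i\ge2$ with $a_i\ge t_i$. It satisfies $t_i\le ue_{d-i}$ and $\sum_{j>i}a_j\le u(e_{d-1}-1)\le D-u$.

It remains to check that $ie_{d-i}\le e_{d-1}+e_{d-3}$. For $i=2$ the right side is $e_{d-2}+2e_{d-3}\ge2e_{d-2}$. For fixed $i\ge3$, both sides obey the Fibonacci recurrence in $d$. For $d\in\{i,i+1\}$, the left side is $i$ and the right side is at least $e_{i-1}+e_{i-3}\ge i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp} for $d\ge4$]
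For $a\in\{0,\ldots,D-1\}^d$ let $B_a(x)=\prod_jI_{a_j}(x_j)$. Then $\psi(x)=\sum_a\nu(B_a(x))$ on $S$. We show that, for each $a$, tests of total cost $\lesssim Kb^{-u}$ control all the boxes $B_a(x)$, $x\in S$, apart from $\lesssim K^2b^{-u}$ exceptional boxes. This suffices: let $f_a(x)=\nu(B_a(x))$ if the box is exceptional, let $f_a(x)=0$ otherwise, and collect the controlled terms in $\xi$.

Reorder the coordinates so that $a_1\ge\dots\ge a_d$. There are at most $b^{|a|+d}$ boxes, so if $|a|\le2D-u$ we declare all of them exceptional. Otherwise take $s$, $i$ and $t_i$ from Lemma~\ref{lem:shape}, and set $A=[i]$ and $J=[d]\setminus A$.

The points whose $A$-cell of shape $a_A$ is heavy give at most $Kb^{|a_J|+d}\lesssim K^2b^{-u}$ boxes. We declare these exceptional.

For the other points, take the tiles of Lemma~\ref{lem:pool} with $t=t_i$. For each tile $R$, apply Lemma~\ref{lem:dom} with $P=b^s$ to
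\[
Y_R=\bigl\{(\lfloor x_j\rfloor_{a_j+1})_{j\in J}:x\in S,\ x_A\in R\bigr\},
\]
with $i+1$ as the first coordinate. It selects $\lesssim b^{t_i-u}$ elements. For each of them, choose a point $y\in S$ that produces it and has $y_A\in R$, and test $R\times[0,y_J)$. The test points are within distance $db^{-t_i}$ of $y$. So the total cost is $\lesssim K\cdot b^{t_i-u}\cdot b^{-t_i}=Kb^{-u}$.

Every tested box has $\mu$-mass at most $1/K$. If the element of $Y_R$ produced by $x$ is dominated by a selected one, then $B_a(x)$ lies in a tested box and is controlled by \eqref{eq:subset}. Above each cell of shape $a_A$, the undominated elements give $\lesssim b^{|a_J|-s}$ boxes. In total they give $\lesssim b^{|a|-s}=K^2b^{-u}$ boxes, which we declare exceptional.
\end{proof}

\subsection{Three Dimensions}

For $d=3$ the argument above needs $\kappa=3$. To reach $\kappa=2$ we also control differences between boxes that are narrow in only one direction.

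\begin{proof}[Proof of Proposition~\ref{prop:decomp} for $d=3$]
Now $K=b^{2u}$. We may spend cost $\lesssim b^u$ and use $\lesssim b^{3u}$ parts per partition. Let $\bar x=(\lfloor x_j\rfloor_u)_j$, and let $S^+$ be the set of $y\in\cG_K$ with $\bar y=\bar x$ for some $x\in S$. Its points are within distance $3b^{-u}$ of $S$.

We use the following greedy splitting twice. Let $R$ be a rectangle in two coordinates, with marginal mass $m$. Any finite set of heights in the third coordinate splits into at most $1+Km$ \emph{runs} of consecutive heights, such that $\mu(R\times[h^-,h^+))\le1/K$ for the first and last heights $h^-,h^+$ of each run.

\medskip\noindent\emph{Tubes.}
A \emph{tube} is a box $I_a(y_i)\times I_{a'}(y_j)\times[0,y_l)$, where $y\in S^+$, $\{i,j,l\}=[3]$ and $u\le a,a'<D$. We first control all tubes. Fix $i,j,a,a'$, and consider the $\{i,j\}$-cells of shape $(a,a')$.

For the light cells, take the tiles of Lemma~\ref{lem:pool} with $t=u$. For each tile $R$ that has a point of $S^+$ above it, test $R\times[0,h)$, where $h$ is the largest height of such a point. By \eqref{eq:subset} this controls all tubes above $R$.

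A heavy cell contains at most $b^2$ bases of tubes. For each base, split the heights of its tubes into runs, and test the first and last tube of each run. Any tube of the run is the first one together with a box inside the difference of these two, so it is controlled by \eqref{eq:subset}. There are at most $2b^2K$ runs in all.

We have used $\lesssim K$ points, each of cost $\cO(b^{-u})$, which is within the budget.

\medskip\noindent\emph{Sheets.}
For $x\in S$ and $u\le a<D$, the \emph{sheet} of $x$ in direction $1$ at level $a$ is $I_a(x_1)\times[0,\bar x_2)\times[0,\bar x_3)$. Sheets in the other directions are defined symmetrically. The set $[0,x)$ is the disjoint union of $[0,\bar x)$, the sheets of $x$, and $\cO(1)$ tubes. The function $x\mapsto\nu([0,\bar x))$ is constant on the parts of a partition with at most $b^{3u}$ parts. It remains to treat the sheets of one direction and one level, say direction $1$ and level $a$.

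There are at most $b^{a+1}\le K$ nonempty intervals $I=I_a(x_1)$, and their marginal masses sum to at most $b$. For each $I$, split the values $\bar x_3$ into runs with respect to $I\times[0,1)$. Classify the points $x\in S$ by $I$, by $\bar x_2$, and by the run of $\bar x_3$, with one more class for empty $I$. This gives $\lesssim b^uK=b^{3u}$ classes. Let $f(x)$ be the $\nu$-mass of the sheet of a fixed representative of the class of $x$. The sheets of two points $x,y$ of one class, with $\bar x_3<\bar y_3$, differ by the \emph{strip}
\[
I\times[0,\bar x_2)\times[\bar x_3,\bar y_3),
\]
which has $\mu$-mass at most $1/K$. So it suffices to control all strips.

Fix $I$. For each $b$-adic interval $I'$ of level at most $u$, consider the strips whose third side contains $I'$. If there are any, select one with the largest $\bar x_2$. If it comes from $x,y\in S$, test $I\times[0,x_2)\times[0,x_3)$ and $I\times[0,y_2)\times[0,y_3)$. These boxes differ from the sheets of $x$ and $y$ by $\cO(1)$ tubes, so the selected strip is controlled. The test points are within distance $b^{-a}$ of $S$. Summing over $I$ and $I'$, their cost is $\lesssim b^a\cdot b^u\cdot b^{-a}=b^u$.

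Finally, the third side of any strip is a disjoint union of $\lesssim1$ $b$-adic intervals of level at most $u$. Each of the corresponding pieces lies in a selected strip, and is controlled by \eqref{eq:subset}.
\end{proof}

\section{From Certificates to Information}\label{sec:info}

Let $\cX=\{0,1/T,\ldots,1\}^d$, and let $(z,X)$ be any random pair in $\cX\times\cX$. Later $z$ will be the best action in hindsight and $X$ the next sample. Define
\[
F(x)=\mathbb P(X\le x),\qquad
\psi_z(x)=\mathbb P(X\le x\mid z)-F(x),\qquad
V(x)=\E\,\psi_z(x)^2,
\]
and let $\Delta(x)=\max_\cX(gF)-g(x)F(x)$. The expected regret of $x$ relative to $z$ is
\[
\E[g(z)\I(X\le z)]-g(x)F(x)=\beta+\Delta(x),
\qquad\text{where }\beta=\E[g(z)\psi_z(z)-\Delta(z)].
\]

\begin{lemma}\label{lem:round}
Let $\eta>0$, let $\epsilon$ be small enough in terms of $d$ and $\eta$, and put $\Lambda=\epsilon^{-3+1/\kappa-\eta}$. For every law of $(z,X)$, some $x\in\cX$ satisfies $\beta+\Delta(x)\le\epsilon+\Lambda V(x)$.
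\end{lemma}

\begin{proof}
Suppose not. Then $V\le(\beta+\Delta)/\Lambda$ on $\cX$. Taking a point with $\Delta=0$ also gives $\beta>\epsilon$.

\medskip\noindent\emph{A change of coordinates.}
For $i=0,\ldots,T$ let
\[
\tau_j(i/T)=\frac14\Bigl(\frac{i+1}{T+1}+\mathbb P(X_j\le i/T)\Bigr),
\qquad\text{and let }\tau_j(-1/T)=0 .
\]
The map $\tau=(\tau_j)_j$ sends $\cX$ into $[0,1/2]^d$, and $|\Delta(x)-\Delta(y)|\le8\|\tau x-\tau y\|_1$. Given $(z,X)$, draw the coordinates $\widetilde X_j$ independently and uniformly from $[\tau_j(X_j-1/T),\tau_j(X_j))$. Let $\mu$ be the law of $\widetilde X$, let $\mu_z$ be its law given $z$, and put $\widetilde\psi_z(v)=(\mu_z-\mu)([0,v))$. The marginals of $\mu$ have density at most $4$, and $\widetilde\psi_z(\tau x)=\psi_z(x)$.

For $v\in[0,1]^d$, round each $\min\{v_j,1/2\}$ independently and without bias to one of the two neighboring values of $\tau_j$, and call the result $\hat v$. By multilinearity, $\widetilde\psi_z(v)$ is the mean of $\widetilde\psi_z(\hat v)$. Either $\hat v\in\tau(\cX)$, or $\hat v$ has a zero coordinate and $\widetilde\psi_z(\hat v)=0$. For $y\in\cX$, the two possible values of $\hat v_j$ lie on the same side of $\tau_j(y_j)$, so the mean of $\|\hat v-\tau y\|_1$ is at most $\|v-\tau y\|_1$. Jensen's inequality now gives
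\begin{equation}\label{eq:var}
\E\,\widetilde\psi_z(v)^2\le\frac{\beta+\Delta(y)+8\|v-\tau y\|_1}{\Lambda}
\qquad\text{for all }v\in[0,1]^d,\ y\in\cX .
\end{equation}

\noindent\emph{One scale.}
For $\theta\in[\beta,3]$, let $m_\theta$ be the maximum of $|\psi_z(y)|$ over the points $y\in\cX$ with $\beta+\Delta(y)\le2\theta$. Let $S$ consist of the upward and downward roundings to $\cG_K$ of the corresponding points $\tau y$. By monotonicity of CDFs and the density bound, $m_\theta\le\max_S|\widetilde\psi_z|+4d/K$. Theorem~\ref{thm:cert} therefore gives weights $w$, independent of $z$, and a constant $C=C(d)$ with
\[
m_\theta\le b^C\bigl(1/K+\|\widetilde\psi_z\|_w\bigr),
\qquad
\sum_vw(v)\cost(v)\le b^{C+D-u}.
\]
Fix $u$ so large that $D>C$ and $(2D-u+3C)/(D-C)\le2-1/\kappa+\eta/2$. Take the least $b\ge b_0(d,u)$ with $b^C/K\le\theta/4$. Then $b=\cO(\epsilon^{-1/(D-C)})$.

Since $\theta K\ge1$, \eqref{eq:var} yields $\E\,\widetilde\psi_z(v)^2=\cO(\theta K\cost(v)/\Lambda)$. Using $r-\theta/4\le r^2/\theta$, we obtain
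\begin{equation}\label{eq:scale}
\E(m_\theta-\theta/2)^+
\le\frac{b^{2C}}{\theta}\,\E\|\widetilde\psi_z\|_w^2
=\cO\Bigl(\frac{b^{2D-u+3C}}{\Lambda}\Bigr)
=\cO(\epsilon^{1+\eta/2}).
\end{equation}

\noindent\emph{All scales.}
Let $\theta$ range over the $\cO(\log(1/\epsilon))$ numbers $\beta,2\beta,4\beta,\ldots$ that are at most $3$. One of them satisfies $\theta\le\beta+\Delta(z)\le2\theta$, and for this one
\[
|\psi_z(z)|-\Delta(z)\le\beta/2+(m_\theta-\theta/2)^+ .
\]
Taking expectations and using \eqref{eq:scale} gives $\beta/2=\cO(\epsilon^{1+\eta/2}\log(1/\epsilon))$. For small $\epsilon$ this contradicts $\beta>\epsilon$.
\end{proof}

\section{Hiding the Optimal Point}\label{sec:lower}

In this section we work in a finite product of ordered sets. The words ``cell'' and ``shape'' refer to this product.

\subsection{A Set Built From Antichains}

Let $\cY=\prod_{j=1}^d\{0,\ldots,b-1\}^{n_j}$, with each factor ordered lexicographically. The first $c_j$ digits in direction $j$ are called \emph{coarse} and the others \emph{fine}. Direction $1$ has $c_1=0$ and $n_1=D$. Up to two \emph{pairs} of directions also have fine digits. Every other direction has $n_j=c_j$. The lengths are as follows, in multiples of $u$.

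\begin{center}
\begin{tabular}{cll}
\toprule
& coarse lengths & pairs and their total lengths\\
\midrule
$d=3$ & $c_2=c_3=1$ & none\\[2pt]
$d=4$ & $c_2=c_3=c_4=1$ & $\{3,4\}$, with $n_3=n_4=2$\\[2pt]
$d\ge5$ & $c_2=c_3=e_{d-4}$, \ $c_4=c_5=e_{d-5}$, & first pair $\{2,3\}$, with $n_2=n_3=e_{d-3}$\\
& $c_j=e_{d-j}$ for $j\ge6$ & second pair $\{4,5\}$, with $n_4=n_5=e_{d-2}$\\
\bottomrule
\end{tabular}
\end{center}

Let $c^*=\max_jc_j$. The \emph{groups} at position $\ell$ are the \emph{coarse group} $G_\ell=\{j:c_j\ge\ell\}$, present when $\ell\le c^*$, and each pair whose members satisfy $c_j<\ell\le n_j$. They are disjoint and have at least two members each. A group is \emph{balanced} at $x\in\cY$ if the $\ell$-th digits of its members sum to $b-1$. Let $S$ be the set of points at which all groups are balanced. Let $\ell(x)$ be the first position with an unbalanced group, so that $\ell(x)\le D$ off $S$ and $\ell(x)=\infty$ on $S$. In the final instance, $x$ will have gap proportional to $b^{-\ell(x)}$.

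\begin{proposition}\label{prop:perturb}
There are a nonempty set $\Sigma\subseteq\cY$ with $|\Sigma|\lesssim K$ and signed measures $\nu_z$ on $\cY$, for $z\in S$, with the following properties. Write $\psi_z(x)=\nu_z(\{y:y\le x\})$.
\begin{enumerate}
\item Each $\nu_z$ has total variation $\lesssim1$ and is nonnegative outside $\Sigma$.
\item $\psi_z(x)=\I(x=z)$ for all $x\in S$.
\item For every $x\in\cY$, \ $\displaystyle\frac1{|S|}\sum_{z\in S}\psi_z(x)^2\lesssim\frac{b^u}{K}\Bigl(b^{-\ell(x)}+\frac1K\Bigr)$.
\end{enumerate}
\end{proposition}

A \emph{cell of shape $k$} is obtained by prescribing the first $k_j$ digits in each direction $j$. Its \emph{rank} $\rk(k)$ is $|k|$ minus the number of groups, over all positions, whose digits are all prescribed. The rank is nondecreasing in $k$. A group of $m$ members has $\Theta(b^{m-1})$ balanced assignments, and any $m-1$ of its digits determine the last one. Consequently,
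\begin{equation}\label{eq:rank}
\text{$S$ meets at most $b^{\rk(k)}$ cells of shape $k$, and each holds $\cO(b^{-\rk(k)}|S|)$ points of $S$.}
\end{equation}

Let $k^A$ be $k$ with the entries outside $A$ set to zero. Put $\sigma(J)=\sum_{j\in J}c_j-\max_{j\in J}c_j$, with $\sigma(\emptyset)=0$. This is nondecreasing in $J$. If $J=[d]\setminus A$ and $k_j=c_j$ on $J$, then
\begin{equation}\label{eq:share}
\rk(k)\ge\rk(k^A)+\sigma(J).
\end{equation}
Indeed, the digits in $J$ complete at most one group at each position up to $\max_{j\in J}c_j$, and no others.

A shape is \emph{simple} if each pair has a member with $k_j\le c_j$. A cell $B'$ of shape $k'$ is \emph{subordinate} to a cell $B$ of shape $k$ if $k'\le k$ and, in each direction, all prescribed digits of $B'$ except possibly the last agree with those of $B$. This relation is transitive, and $\lesssim1$ cells are subordinate to a given one. Points are regarded as cells of full shape.

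\begin{definition}\label{def:gen}
A \emph{generator} is a function on $\cY$ of one of three kinds:
\begin{itemize}
\item an \emph{orthant} $Q_w(x)=\I(x\ge w)$, with positive sign;
\item a \emph{shared} function $\pm\one_B$, where the cell $B$ has rank at most $D$;
\item a \emph{hidden} function $\pm\one_B$ or $\one_B-\one_{B'}$, whose cells have rank at least $D-u+\ell(x)$ for every $x$ at which the function is nonzero.
\end{itemize}
A function is \emph{realizable over $B$} if it is a sum of $\lesssim1$ generators whose cells are subordinate to $B$.
\end{definition}

An orthant only adds mass. Shared functions are few enough for one distribution to supply their negative mass. Hidden functions vanish on $S$, and are the errors that we can afford. Our goal is to realize a cell that meets $S$ in a single point.

\subsection{Using the Coarse Digits}

Write $c^L=(\min\{c_j,L\})_j$ for $0\le L\le c^*$. We need two kinds of cells.
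\begin{itemize}
\item An \emph{$(A,L)$-block} is a cell of simple shape $k\ge c^L$ whose coarse groups are balanced at all positions up to $L$, and such that $k_j=c^L_j$ for $j\notin A$ and $\rk(k^A)\le D$.
\item An \emph{$\ell$-fault}, for $1\le\ell\le c^*$, is a cell of simple shape $k\ge c^\ell$ whose coarse groups are balanced before position $\ell$ and unbalanced at position $\ell$.
\end{itemize}

\begin{lemma}\label{lem:fault}
If $B$ is an $\ell$-fault, then either $\pm\one_B$ are hidden, or $B$ is an $(A,L)$-block for some $A$ and some $L<\ell$ with $L\in\{c_1,\ldots,c_d\}$.
\end{lemma}

\begin{proof}
Let $J=\{j\ge2:k_j=c_j<\ell\}$. We claim that $\sigma(J)\ge\ell-u$. This is trivial if $\ell\le u$, which is always the case for $d\le5$. Otherwise $ue_{m-1}<\ell\le ue_m$ for some $2\le m\le d-4$. Since the shape is simple, $J$ contains distinct directions of coarse lengths $ue_0,\ldots,ue_{m-1}$. By \eqref{eq:fib}, $\sigma(J)\ge u(e_m-1)\ge\ell-u$.

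Let $A=[d]\setminus J$, and let $L=\max_{j\in J}c_j$, with $L=c_1=0$ if $J$ is empty. If $\rk(k^A)\le D$, then $B$ is an $(A,L)$-block. Otherwise \eqref{eq:share} gives $\rk(k)\ge D-u+\ell$, while $\ell(x)\le\ell$ on $B$.
\end{proof}

\begin{lemma}\label{lem:block}
If $B$ is a block or a fault, then $\one_B$ and $-\one_B$ are realizable over $B$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fault} it suffices to treat an $(A,L)$-block $B$ of shape $k$. If $L=0$, then $k=k^A$ and $\pm\one_B$ are shared. So let $L\ge1$, put $J=[d]\setminus A$, and write $B=B_A\times B_J$. Fix one of the two signs. By inclusion--exclusion,
\[
\pm\one_{B_A}=\sum_{w\in W^+}Q_w-\sum_{w\in W^-}Q_w ,
\]
where each $w_j$ is the first element of the side $B_j$ or the successor of its last element. Terms for which this successor does not exist are omitted.

Let $y^\ell\in\{0,\ldots,b-1\}^{G_\ell}$ be the coarse digits of $B$ at position $\ell\le L$. For $t\ne y^\ell$, let $P(\ell,t)$ be the cell of shape $c^\ell$ with coarse digits $y^1,\ldots,y^{\ell-1},t$. These cells, together with the cell $P\supseteq B$ of shape $c^L$, partition $\cY$. Call $(\ell,t)$ a \emph{sibling} if $t$ is balanced and agrees with $y^\ell$ on $A\cap G_\ell$. In the coordinates $J$, let $M$ be the orthant at the least point of $B_J$, and let $N$ be the sum over all siblings of the orthants at the least points of $P(\ell,t)_J$. Define
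\[
\Phi(x)=\sum_{w\in W^+}Q_w(x_A)M(x_J)+\sum_{w\in W^-}Q_w(x_A)\bigl(N(x_J)-1\bigr).
\]
The set $\{x:x_A\ge w\}$ is a disjoint union of $\lesssim1$ cells subordinate to $B$, of shapes at most $k^A$. So $-Q_w(x_A)$ is a sum of shared functions. All other terms of $\Phi$ are orthants. Hence $\Phi$ is realizable over $B$.

We examine the error $E=\pm\one_B-\Phi$ on each piece of the partition. A sibling $(\ell',t')$ has $t'_j>y^{\ell'}_j$ for some $j\in J$, so its orthant vanishes on $P$ and on every $P(\ell,t)$ with $\ell>\ell'$. On $P(\ell,t)$, the orthant of a sibling $(\ell,t')$ equals $\I(t_J\ge t'_J)$. On the same piece, $M$ and the orthants of siblings at later positions vanish unless $t_J\ge y^\ell_J$. This gives five cases.
\begin{enumerate}
\item On $P$ we have $M=1$ and $N=0$, so $E=0$.
\item If $(\ell,t)$ is a sibling, then $M=0$ and $N=1$ on $P(\ell,t)$, so $E=0$.
\item If $t$ is balanced and $t_j<y^\ell_j$ for some $j\in A$, then every $Q_w$ vanishes on $P(\ell,t)$, so $E=0$.
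\item Suppose that $t$ is balanced, $t_A\ge y^\ell_A$, and $t_j>y^\ell_j$ for some $j\in A$. The digits of $t_J$ then have a smaller sum than those of $y^\ell_J$, so $M=N=0$ and $E=\sum_{w\in W^-}Q_w(x_A)$ on $P(\ell,t)$. On this piece the condition $x_j\ge w_j$ always holds. Hence $E\one_{P(\ell,t)}$ is a sum of $\lesssim1$ indicators of $(A\setminus\{j\},\ell)$-blocks subordinate to $B$.
\item Suppose that $t$ is unbalanced. Subdivide $P(\ell,t)$ by recording, in each direction, the position and value of the first digit that departs from those prescribed by $B$, if there is one. This gives $\lesssim1$ $\ell$-faults subordinate to $B$. On each of them $E$ is a constant integer of size $\lesssim1$.
\end{enumerate}

We recurse on the blocks of case 4, and on the faults of case 5 that are not hidden, which are blocks by Lemma~\ref{lem:fault}. Associate with an $(A,L)$-block the pair $(|\{i:c_i<L\}|,|A|)$. In both cases this pair decreases lexicographically. So the recursion has depth at most $(d+1)^2$, independently of $u$. Each level multiplies the number of terms by a factor $\lesssim1$, and the lemma follows.
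\end{proof}

\subsection{Using the Pairs}

Fix $z\in S$, and let $P$ be the cell of shape $(c_1,\ldots,c_d)$ that contains it. A \emph{local orthant} is a function
\[
O(x)=\one_P(x)\prod_{j\in A}\chi_j(x_j),
\]
where $A$ consists of direction $1$ and at most one member of each pair, and each $\chi_j$ is either $\I(x_j\ge z_j)$ or $\I(x_j>z_j)$.

\begin{lemma}\label{lem:local}
For every local orthant $O$, both $O$ and $-O$ are realizable over $z$.
\end{lemma}

\begin{proof}
If $O\ne0$, then $O=Q_w\one_P$ for some $w\in P$. Suppose $x\ge w$ and $x\notin P$. At the first position where the coarse digits of $x$ differ from those of $z$, none is smaller and one is larger, so the coarse group is unbalanced there. Subdividing as in case 5 above writes $Q_w-O$ as a sum of $\lesssim1$ indicators of faults subordinate to $z$. Their shapes are simple, since no fine digit outside $A$ needs to be prescribed. By Lemma~\ref{lem:block}, $O$ is realizable.

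For $-O$ we use induction on $|A|$. Write $O=\sum_B\one_B$, a sum over $\lesssim1$ cells $B\subseteq P$ that are subordinate to $z$ and have $k_i=c_i$ for $i\notin A$. If $A=\{1\}$, then $\rk(k^A)=k_1\le D$. These cells are then $(A,c^*)$-blocks, and Lemma~\ref{lem:block} applies.

Otherwise, let $\{j,j'\}$ be the earliest pair that meets $A$, with $j\in A$. Then
\begin{equation}\label{eq:pair}
\sigma([d]\setminus A)\ge n_j-u .
\end{equation}
For $d=4$, both sides equal $u$. For $d\ge5$ and the first pair, $[d]\setminus A$ contains directions of coarse lengths $ue_0,\ldots,ue_{d-4}$, which gives $\sigma\ge u(e_{d-3}-1)$. For the second pair, it contains one more direction of coarse length $ue_{d-4}$, which gives $\sigma\ge u(e_{d-2}-1)$.

For each $B$, define its \emph{mirror} $B'$ by moving the prescribed fine digits of direction $j$ to direction $j'$, and replacing each such digit $s$ by $b-1-s$. The mirror is subordinate to $z$, because $z\in S$. Mirroring reverses the order, so $\sum_B\one_{B'}=O''-O'$. Here $O''$ is $O$ without the factor $\chi_j$, and $O'$ is a local orthant in which $\chi_j$ is replaced by a factor $\chi_{j'}$. Thus
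\[
-O=O'-O''+\sum_B(\one_{B'}-\one_B).
\]
The term $O'$ is realizable by the first paragraph, and $-O''$ by induction.

Consider a cell $B$ of shape $k$. The groups are symmetric in $j$ and $j'$. So if $\rk(k^A)\le D$, then $B$ and $B'$ are both blocks, and Lemma~\ref{lem:block} applies. Otherwise, by \eqref{eq:share} and \eqref{eq:pair}, both have rank at least $D-u+n_j$. Their indicators can differ at $x$ only if the pair is unbalanced at some position, and then $\ell(x)\le n_j$. So $\one_{B'}-\one_B$ is hidden.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:perturb}]
Let $A$ consist of direction $1$ and one member of each pair. Let $B_z$ be the cell containing $z$ with $k_j=n_j$ on $A$ and $k_j=c_j$ elsewhere. Then $B_z\cap S=\{z\}$, and the rank of $B_z$ is
\[
D+\sigma(\{2,\ldots,d\})+\sum_{j\in A\setminus\{1\}}(n_j-c_j)=2D-u .
\]
Indeed, the last two terms on the left add up to $u$ for $d=3$ and to $3u$ for $d=4$. For $d\ge5$ they add up to $u(e_{d-2}+e_{d-3}+\sum_{m\le d-5}e_m)=u(\kappa-1)$.

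The function $\one_{B_z}$ is a signed sum of at most eight local orthants, so it is realizable over $z$. In such a representation, let $\psi_z$ be the sum of the orthants and the shared functions. Then $\psi_z-\one_{B_z}$ is a sum of hidden functions, which proves property 2.

An orthant is the CDF of a unit mass, and the indicator of a cell is the CDF of at most $2^d$ signed unit masses at its corners. This defines $\nu_z$. By \eqref{eq:rank}, only $\lesssim K$ cells of rank at most $D$ are subordinate to some point of $S$. Let $\Sigma$ be the set of their corners. This proves property 1.

Fix $x$. If $\psi_z(x)\ne0$, then $x$ lies in a cell subordinate to $z$ of rank at least $D-u+\min\{\ell(x),D\}$. Given the shape $k$ of this cell, $z$ must lie in one of at most $b^d$ cells of shape $k$ determined by $x$. By \eqref{eq:rank}, this happens for a fraction $\lesssim b^{-\rk(k)}$ of the points $z\in S$. There are $\cO(1)$ shapes and $|\psi_z|\lesssim1$, which proves property 3.
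\end{proof}

\section{Putting Everything Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
We play on the grid $\cX$ of Section~\ref{sec:info}. Round a comparator $x$ up to $\cX$ if $g(x)\ge0$, and down otherwise. This lowers each reward by at most $d/T$. Rounding each $X_t$ up to $\cX$ changes no reward or feedback on $\cX$. We are left with a finite zero-sum game between deterministic strategies and sequences in $\cX^T$. By the minimax theorem, it suffices to give, for each prior on sequences, a strategy with small expected regret against the best action $z\in\cX$ in hindsight.

In round $t$, apply Lemma~\ref{lem:round} to the posterior law of $(z,X_t)$, and play the resulting point $x_t$. Write $V_t$ for the corresponding function $V$. By Pinsker's inequality, the posterior mutual information between $z$ and the observed bit is at least $2V_t(x_t)$. The chain rule gives $2\,\E\sum_tV_t(x_t)\le\ln|\cX|$. Hence
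\[
R_T\le d+\epsilon T+\epsilon^{-3+1/\kappa-\eta}\,d\ln(T+1).
\]
With $\epsilon=T^{-\kappa/(4\kappa-1)}$, this is at most $T^{\alpha_d+\eta}$ for large $T$. The bound holds for every fixed sequence, and therefore for i.i.d.\ samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
We use the objects of Proposition~\ref{prop:perturb}.

\medskip\noindent\emph{A finite problem.}
Let $\mu_0$ put mass $1/3$ on the least point of $\cY$, and spread a further mass $1/3$ uniformly on $\Sigma$. Its CDF $F_0$ takes values in $[1/3,2/3]$. Let $\epsilon=b^{-C_1}/K$ and $\mu_z=\mu_0+\epsilon\nu_z$. If $C_1=C_1(d)$ is large enough, each $\mu_z$ is nonnegative, has mass at most one, and satisfies $\epsilon|\psi_z|\le1/(3K)$. Define
\[
\Delta(x)=b^{-\ell(x)},\qquad g_0(x)=\lambda\,\frac{1-\Delta(x)}{F_0(x)},
\]
where the constant $\lambda=\lambda(d,u)>0$ is chosen below. Under $\mu_0$, the point $x$ has gap $\lambda\Delta(x)$. Under $\mu_z$, the point $z$ has reward at least $\lambda(1+\epsilon)$, and the other points of $S$ have reward $\lambda$. Points outside $S$ have reward at most $\lambda(1-1/K)(1+1/K)\le\lambda$.

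\medskip\noindent\emph{Embedding in the cube.}
Write $x_{j,\ell}$ for the digits of $x_j$, and let
\[
\iota_j(x_j)=\frac14\sum_\ell x_{j,\ell}(2b)^{-\ell}+\frac14\,\mu_0(\{y:y_j\le x_j\})\in[0,1/2].
\]
These maps are strictly increasing, and $|F_0(x)-F_0(y)|\le4\|\iota x-\iota y\|_1$. If $\ell$ is the first position at which $x$ and $y$ differ in some direction, then $\|\iota x-\iota y\|_1\ge2^{-D-3}b^{-\ell}$ and $|\Delta(x)-\Delta(y)|\le b^{-\ell}$. So for small $\lambda$, the function $g_0$ is $\frac12$-Lipschitz on $\iota(\cY)$ and takes values in $[0,1/2]$. Extend it to the $1$-Lipschitz payoff
\[
g(v)=\max\Bigl\{0,\ \max_{x\in\cY}\bigl(g_0(x)-\|v-\iota x\|_1\bigr)\Bigr\}.
\]
Let $\pi(v)\in\cY$ be the point whose image is nearest to $v$ in each coordinate, with ties broken upward. Since $\|\iota x-\iota\pi(v)\|_1\le2\|v-\iota x\|_1$ for all $x$, we have $g(v)\le g_0(\pi(v))$.

Turn each of $\mu_0$ and $\mu_z$ into a distribution on the cube as follows. Place the mass of $x$ at the least $v$ with $\pi(v)=x$, and place the missing mass at $(1,\ldots,1)$. The action $(1,\ldots,1)$ earns nothing and reveals nothing. Any other action $v$ has the feedback of $\pi(v)$ in the finite problem, and no larger reward. The action $\iota x$ has exactly the reward of $x$. It therefore suffices to consider algorithms that play in $\cY$.

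\medskip\noindent\emph{Indistinguishability.}
Suppose that an algorithm has regret at most $\lambda\epsilon T$ under $\mu_0$. Then $\E_0\sum_t\Delta(x_t)\le T/K$. Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of its history. All feedback probabilities lie in $[1/4,3/4]$, so the chain rule and property 3 give
\[
\frac1{|S|}\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)
\le6\epsilon^2\,\E_0\sum_t\frac1{|S|}\sum_z\psi_z(x_t)^2
\lesssim\frac{Tb^u}{K^4}.
\]
For a suitable $C_2=C_2(d)$, the left side is at most $1/8$ whenever $T\le b^{4D-u-C_2}$. By Pinsker's inequality, the expected number of plays of $z$ under $\mathbb P_z$, averaged over $z$, is then at most $T/|S|+T/4\le T/2$. So the regret under some $\mu_z$ is at least $\lambda\epsilon T/2$.

Given a large $T$, take the least $b$ with $b^{4D-u-C_2}\ge T$. We have shown that every algorithm has regret
\[
\Omega(\epsilon T)=\Omega\bigl(T^{1-(D+C_1)/(4D-u-C_2)}\bigr)
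\]
on one of the instances. As $u\to\infty$, the exponent tends to $1-\kappa/(4\kappa-1)=\alpha_d$. Choosing $u$ large in terms of $\eta$ completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

We first refine the partitions so that the associated random walks mix in a bounded number of steps. We then construct a matrix with small absolute row sums that almost annihilates every $f_j$. Notation in this appendix is local. Constants may depend on $k$ and on the small parameters, but not on $n$, $N$ or $\Omega$. Entropy, denoted by $H$, uses natural logarithms, and partitions are viewed as random variables under the uniform measure on $\Omega$. For matrices, $|\cdot|$ and $\le$ are entrywise, and $\preceq$ is the positive semidefinite order.

\subsection{Refining the Partitions}

Fix $\delta\in(0,1)$. We construct partitions $Z_A$, for nonempty $A\subseteq[k]$, such that $Z_A$ refines $Z_{A'}$ when $A\subseteq A'$. We abbreviate the index $\{j\}$ to $j$. Start with $Z_j=\cP_j$, and with the trivial partition for $|A|\ge2$. As long as some $A$ and $Y\subseteq\Omega$ satisfy
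\[
\sum_{j\in A}H(\one_Y\mid Z_j)<\delta H(\one_Y\mid Z_A),
\]
split the parts of every $Z_{A'}$ with $A'\subseteq A$ along $Y$. Each such split strictly refines $Z_A$, so the process stops. It raises $\sum_jH(Z_j)$ by less than $\delta$ times the increase in $H(Z_A)$. Since no entropy exceeds $\ln n$, at the end
\begin{equation}\label{eq:refine}
\sum_j\bigl(H(Z_j)-H(\cP_j)\bigr)\le\delta2^k\ln n .
\end{equation}

Let $E_A$ be the matrix that averages over the parts of $Z_A$. For a distribution $\pi$ on $\Omega$, put
\[
\Dv_A(\pi)=\mathrm{KL}(\pi\|E_A\pi)=H(E_A\pi)-H(\pi).
\]
This is convex in $\pi$ and nondecreasing in $A$.

\begin{lemma}\label{lem:entropy}
Let $\zeta=k+k\ln(1+\ln n)$. For all nonempty $A,A'$ and all $\pi$,
\[
\delta\,\Dv_{A\cup A'}(\pi)\le k\bigl(\Dv_A(\pi)+\Dv_{A'}(\pi)\bigr)+\zeta .
\]
\end{lemma}

\begin{proof}
By monotonicity, it suffices to prove $\delta\Dv_A(\pi)\le\sum_{j\in A}\Dv_j(\pi)+\zeta$ for all $A$. Suppose first that $\pi$ is uniform on $Y$, and let $p=|Y|/|\Omega|$. The binary entropy of $y$ lies between $y\ln(1/y)$ and $y\ln(1/y)+y$. Hence $p\Dv_A(\pi)\le H(\one_Y\mid Z_A)\le p(\Dv_A(\pi)+1)$. The stopping rule then gives the inequality, with $k$ in place of $\zeta$.

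In general, write $\pi=\sum_s\lambda_s\pi_s$ as a mixture, where $\pi_s$ is uniform on the $s$ most likely points. Compare $\pi$ with the subprobability measure that gives mass $1/(r(1+\ln n))$ to the $r$-th most likely point. Gibbs' inequality gives $H(\pi)\le\sum_s\lambda_s\ln s+\ln(1+\ln n)$. By concavity of entropy,
\[
\sum_s\lambda_s\Dv_j(\pi_s)\le H(E_j\pi)-\sum_s\lambda_s\ln s\le\Dv_j(\pi)+\ln(1+\ln n).
\]
Now use $\Dv_A(\pi)\le\sum_s\lambda_s\Dv_A(\pi_s)$ and the uniform case.
\end{proof}

\begin{lemma}\label{lem:mix}
For every $\gamma>0$ there is $t$ such that the following holds for large $n$. If the sequence $A_1,\ldots,A_m$ splits into $t$ consecutive stretches, each with union $A$, then $E_{A_1}\cdots E_{A_m}\le n^\gamma E_A$.
\end{lemma}

\begin{proof}
Let $\omega$ be the $(x,y)$ entry of the product. We may assume that $x$ and $y$ lie in the same part $Z$ of $Z_A$, and that $\omega\ge1/n$. Run the Markov chain from $x$ with transitions $E_{A_1},\ldots,E_{A_m}$, and condition it to end at $y$. The conditioned law has divergence $\ln(1/\omega)$ from the original one. Let $\pi_0,\ldots,\pi_m$ be its marginals, and put $p_s=\Dv_{A_s}(\pi_{s-1})$ and $q_s=\Dv_{A_s}(\pi_s)$.

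Step $s$ stays within a part of $Z_{A_s}$, so $E_{A_s}\pi_s=E_{A_s}\pi_{s-1}$. The chain rule and convexity of the divergence then give $\sum_sq_s\le\ln(1/\omega)$. Also $H(\pi_s)-H(\pi_{s-1})=p_s-q_s$, and $H(\pi_0)=H(\pi_m)=0$. Therefore $\sum_sp_s=\sum_sq_s\le\ln n$, and $H(\pi_s)\le\ln(1/\omega)$ for every $s$.

Some stretch has $\sum(p_s+q_s)\le2\ln n/t$. Along it, let $B_s$ be the union of its sets up to step $s$, and let $\phi_s=\Dv_{B_s}(\pi_s)$. At its first step $\phi_s=q_s$. At later steps $\phi_s=\Dv_{B_s}(\pi_{s-1})-p_s+q_s$. If $B_s=B_{s-1}$, this is at most $\phi_{s-1}+q_s$. Otherwise, by Lemma~\ref{lem:entropy}, it is at most $(k(\phi_{s-1}+p_s)+\zeta)/\delta+q_s$. The second case occurs fewer than $k$ times. So at the end of the stretch,
\[
\ln(|Z|\omega)\le\ln|Z|-H(\pi_s)=\Dv_A(\pi_s)\le C(k,\delta)\Bigl(\frac{\ln n}{t}+\zeta\Bigr).
\]
For large $t$ and $n$, the right side is at most $\gamma\ln n$.
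\end{proof}

\subsection{Annihilating the Features}

A subspace of $\mathbb R^\Omega$ is \emph{$(A,r)$-thin} if its restriction to each part of $Z_A$ has dimension at most $r$. A matrix $Q$ \emph{kills} a subspace if $\|Qv\|_2=\cO(n^{-3})\|v\|_2$ for all $v$ in it. Let $P_Y$ be the coordinate projection onto $Y\subseteq\Omega$. A \emph{filter of type $A$ and size $\rho\ge1$} is a matrix $P_Y-\Theta$ such that
\[
|\Omega\setminus Y|\le|\Omega|/\ln n,\qquad0\preceq\Theta\preceq P_Y,\qquad|\Theta|\le\rho E_A,
\]
and the range of $\Theta$ is $(A,\rho)$-thin. The filter and its two terms have operator norm at most one.

\begin{lemma}\label{lem:filter}
For $r\ge1$, every $(A,r)$-thin subspace is killed by a filter of type $A$ and size $\rho=7r\ln^2n$.
\end{lemma}

\begin{proof}
Work separately in each part $Z$ of $Z_A$. Let the columns of $V$ be an orthonormal basis of the restricted subspace, and let $v_x$ be the rows of $V$. For $Y\subseteq Z$ put $G=n^{-6}I+\sum_{x\in Y}v_xv_x^\top$. Starting from $Y=Z$, repeatedly delete a point $x\in Y$ with $v_x^\top G^{-1}v_x>\rho/|Z|$, and update $G$. Each deletion multiplies $\det G$ by at most $\exp(-\rho/|Z|)$, while $n^{-6r}\le\det G\le2^r$ throughout. So at most $|Z|/\ln n$ points are deleted.

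Set $\Theta=P_YVG^{-1}V^\top P_Y$. It has rank at most $r$ and satisfies $0\preceq\Theta\preceq P_Y$. By Cauchy--Schwarz, its entries are at most $\rho/|Z|$ in absolute value. Finally, $(P_Y-\Theta)V=n^{-6}P_YVG^{-1}$ has norm at most $n^{-3}$.
\end{proof}

\begin{lemma}\label{lem:kill}
For every nonempty $A\subseteq[k]$ and $\gamma>0$ there are $\gamma'>0$ and $m$ such that the following holds for large $n$. Given $(B,n^{\gamma'})$-thin subspaces $U_B$, for nonempty $B\subseteq A$, some product of at most $m$ filters kills all of them. The types of these filters are subsets of $A$, and the product of their sizes is at most $n^\gamma$.
\end{lemma}

\begin{proof}
We use induction on $|A|$. The case $|A|=1$ is Lemma~\ref{lem:filter}. Let $|A|\ge2$, put $\gamma_0=\gamma/8$ and $s=\lceil3/\gamma_0\rceil$, and take $t$ from Lemma~\ref{lem:mix} for $\gamma_0$. We run $R=2st|A|$ rounds. They form $2st$ cycles, and in each cycle an index $j_r$ runs through $A$. Round $r$ produces a product of filters $Q_r$.

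\medskip\noindent\emph{The rounds.}
We maintain a list of $\cO(1)$ \emph{terms} $(W,B)$, where $W$ is a product of matrices $P_Y$ and $\Theta$ from earlier filters. The invariant is that, for all $B$ and $v\in U_B$,
\[
\Bigl\|Q_r\cdots Q_1v-\sum_{W:\,(W,B)\text{ is a term}}\pm Wv\Bigr\|_2=\cO(n^{-3})\|v\|_2 .
\]
Initially the terms are the pairs $(I,B)$. The \emph{head} of a term is the type of the leftmost $\Theta$ in $W$, or $B$ if there is none. The space $WU_B$ is thin with respect to the head, with dimension bounded by the size of that filter, or by $n^{\gamma'}$.

In round $r$, for each nonempty $B'\subseteq A\setminus\{j_r\}$, form the sum of the spaces $WU_B$ over the terms with head $B'$. Apply the induction hypothesis for $A\setminus\{j_r\}$ to these sums, with a parameter $\gamma_r$, to obtain $Q_r$. Drop the terms that were killed in this way. Multiply the other terms on the left by $Q_r$, and expand. The invariant is preserved.

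The parameters are chosen backwards. Let $\gamma_R=\gamma_0/R$. Given $\gamma_r$, let $\gamma_r'$ be supplied by the induction hypothesis, and use $\min\{\gamma_r,\gamma_r'\}/2$ as $\gamma_{r-1}$ if $r>1$, or as $\gamma'$ if $r=1$. For large $n$, the spaces in round $r$ then have the required thinness. The product of all sizes used in the $R$ rounds is at most $n^{\gamma_0}$.

\medskip\noindent\emph{The surviving terms.}
Every $W$ is block diagonal with respect to $Z_A$. So for a surviving term with $B=A$, the space $WU_A$ is $(A,n^{\gamma'})$-thin.

Consider a surviving term with $B\ne A$. All its past heads are proper subsets of $A$, and its head at the start of round $r$ contained $j_r$. So the heads seen in any one cycle have union $A$, and no single head lasts through a cycle. It follows that the heads seen in the $st$ even-numbered cycles come from disjoint stretches of the product $W$. We can therefore write $W=W_1\cdots W_s$, where the sequence of types in each $W_i$ satisfies the hypothesis of Lemma~\ref{lem:mix}. This gives $|W_i|\le n^{2\gamma_0}E_A$.

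Each diagonal block of $W_i$ thus has Frobenius norm at most $n^{2\gamma_0}$. Truncating its singular values shows that $W_i$ is the sum of a block diagonal matrix of norm at most $n^{-\gamma_0}$ and one of rank at most $\lceil n^{6\gamma_0}\rceil$ per block. Multiplying out, $W$ is within $n^{-s\gamma_0}\le n^{-3}$ in norm of a block diagonal matrix of rank $\cO(n^{6\gamma_0})$ per block.

The ranges of these matrices and the spaces $WU_A$ together span an $(A,\cO(n^{6\gamma_0}))$-thin subspace. By Lemma~\ref{lem:filter}, one more filter, of size at most $n^{7\gamma_0}$, kills it. Its product with $Q_R\cdots Q_1$ kills every $U_B$, and the product of all sizes is at most $n^{8\gamma_0}=n^\gamma$.
\end{proof}

\subsection{Constructing the Weights}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
We may assume $\eta<1$. Put $\gamma=\eta/3$ and $\delta=\gamma2^{-k-3}$. Write $\cP_j(x)$ and $Z_j(x)$ for the parts containing $x$. By \eqref{eq:refine}, the nonnegative function $\sum_j\ln(|\cP_j(x)|/|Z_j(x)|)$ has mean at most $(\gamma/8)\ln n$. So it exceeds $\gamma\ln n$ on at most an eighth of $\Omega$. At most another eighth satisfies $|\cP_j(x)|<|\Omega|/(8kN)$ for some $j$. Hence at least three quarters of the points satisfy
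\begin{equation}\label{eq:large}
\min_j|Z_j(x)|\ge\frac{|\Omega|}{8kNn^\gamma}.
\end{equation}

The functions that are constant on the parts of $Z_j$ form a $(\{j\},1)$-thin subspace, which contains $f_j$. Lemma~\ref{lem:kill} with $A=[k]$ gives a matrix $Q$ that kills all these subspaces. Expand it as $Q=P_Y+\sum\pm W$, where $Y$ is the intersection of the sets in its filters, and each of the $\cO(1)$ products $W$ contains some $\Theta$. For large $n$ we have $|Y|\ge3|\Omega|/4$. Each $W$ satisfies $|W|\le n^\gamma E_BM$ for some nonempty $B$ and some doubly stochastic $M$. Consequently,
\[
\|Qh\|_\infty=\cO\bigl(n^{-5/2}+n^\gamma\|\xi\|_\infty\bigr),
\qquad
|(Wh)(x)|\le\frac{n^\gamma\|h\|_2}{\min_j|Z_j(x)|^{1/2}} .
\]
At least half of the points lie in $Y$ and satisfy \eqref{eq:large}. For such a point, $h(x)=(Qh)(x)-\sum\pm(Wh)(x)$, and so, for large $n$,
\[
|h(x)|\le n^\eta\Bigl(\|\xi\|_\infty+\sqrt{N/|\Omega|}\,\|h\|_2\Bigr)+1/n .
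\]
This set of points does not depend on $h$. On it, the claimed bound holds with the constant weight $N/|\Omega|$, whose total is $N$. Repeat the construction on the remaining points, with the restricted partitions and the same $n$. After at most $1+\log_2n$ repetitions no point is left. Let $w$ be the sum of the weights obtained.
\end{proof}

\end{document}
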